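# Robustness and Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm is robust, in the sense of Xu and Mannor, if the sample space can be cut in advance into finitely many cells so that the loss of its output varies little within the cell of each training sample. We ask whether every learnable problem can be learned by a robust algorithm, and at what price. For binary classification and bounded regression the answer is yes, with a partition that depends only on the distribution of the inputs and whose size is distribution-free. For every binary class, the best robustness bound becomes informative at a sample size between $e^{\Omega(D)}$ and $e^{O(D\log D)}$, where $D$ is the *dual* VC dimension. This can be doubly exponential in the sample size needed to learn. For multiclass classification the answer is no. We give a class that is learnable with error $1/(n+1)$, for which no algorithm and no choice of partitions certifies a worst-case error below $1/2$.

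## 1. Introduction

A method for proving generalization bounds is complete if, whenever a problem can be learned, it certifies some algorithm that learns it. Uniform convergence is complete for binary classification. Stability is complete in the general learning setting (Shalev-Shwartz et al., 2010).

Xu and Mannor (2010) introduced a third method, *algorithmic robustness*. One fixes a partition of the sample space into $K$ cells. If the loss of the learned hypothesis varies by at most $\epsilon$ in the cell of each training sample, then the generalization gap is at most $\epsilon+O(\sqrt{K/n})$. They also proved that a weak form of robustness is necessary for generalization, but that form is asymptotic and involves no partition. Later work sharpened the bound for a given algorithm and partition. Kawaguchi et al. (2022) pay essentially only for occupied cells, and Than et al. (2024) let $\epsilon$ vary from cell to cell.

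We study whether the partition method itself is complete. The closest earlier results point in opposite directions. Adams and Nobel (2012) showed that for a VC class and any one distribution, there is a finite partition such that each hypothesis is constant on most cells. However, van Handel (2013, Proposition 1.7) gave a class of VC dimension two whose bracketing numbers are unbounded over distributions. The size of such a partition therefore has no distribution-free bound. We get around this obstruction by changing the algorithm.

Our results are as follows.

1. Every class of finite VC dimension has a robust learner with $e^{O(D\log D)}$ cells at fixed accuracy. The learner knows neither the distribution nor the partition.
2. For every class, no algorithm and no partition chosen from the input distribution certifies a fixed advantage over random guessing with fewer than $e^{\Omega(D)}$ samples. This holds even if only occupied cells are counted.
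3. In bounded regression, learnability and robust learnability are equivalent.
4. In multiclass classification they are not, even if the partition may depend on the target.

Several ingredients are borrowed. When the partition may be built into the algorithm, the problem is close to one-way communication under product distributions, which Kremer et al. (1999) characterized by the VC dimension. Our lower bound adapts the index-function argument of that subject. Lemma 2 is a quantitative form of an entropy argument of Adams and Nobel (2014). Moran and Yehudayoff (2016) used the dual dimension to control an average of hypotheses at all points simultaneously. The new step is to obtain one small partition, independent of the sample, on which the output of a distribution-free learner is nearly constant.

Two other notions should be distinguished from ours. In adversarially robust learning the neighborhoods are prescribed. The dual dimension appeared in the first upper bounds there (Montasser et al., 2019), but optimal VC rates are attainable (Hanneke and Shaeiri, 2026). Approximate replicability (Hopkins et al., 2025) compares two runs at a fixed point or on average, whereas robustness constrains every point of a cell.

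Section 2 defines robust learnability. Sections 3 and 4 prove the upper and lower bounds, and Section 5 gives examples. Section 6 treats regression and multiclass classification.

### 1.1 Preliminaries

The training set $\mathbf s=(s_1,\dots,s_n)$ is drawn i.i.d. from a distribution $\mu$ on $\mathcal Z=\mathcal X\times\mathcal Y$, whose marginal on $\mathcal X$ is $\nu$. Until Section 6, $\mathcal Y=\{0,1\}$. A possibly randomized algorithm outputs a predictor $\mathcal A_{\mathbf s}:\mathcal X\to[0,1]$, and the loss is $l(f,(x,y))=|f(x)-y|$. We write $\hat l$ for the expected error and $l_{\rm emp}$ for the training error.

The algorithm competes with a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, and $\mathrm{opt}(\mu)=\inf_{h\in\mathcal H}\hat l(h)$. To avoid measurability issues we take $\mathcal H$ countable, and we assume that all sets and maps given to us are measurable. Entropies are in nats.

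The *atoms* of $h_1,\dots,h_r$ are the nonempty level sets of $x\mapsto(h_1(x),\dots,h_r(x))$. The *dual VC dimension* $D$ is the largest $r$ for which some $r$ hypotheses have $2^r$ atoms. The VC dimension is $d$, and we assume $d,D\ge1$. We use the following standard facts (Assouad, 1983; Devroye and Lugosi, 2001).

- **(F1)** $d<2^{D+1}$ and $D<2^{d+1}$.
- **(F2)** $\mathcal H$ has at most $(m+1)^d$ restrictions to any $m$ points. Any $r\ge D$ hypotheses have at most $(er/D)^D$ atoms.
- **(F3)** Suppose a class of $\{0,1\}$-valued functions has at most $\Pi$ restrictions to any $m$ points. For $m$ i.i.d. samples, each one-sided uniform deviation of empirical means from true means has expectation at most $\sqrt{2\ln\Pi/m}$. For a class of VC dimension $v\ge1$, the two-sided deviation has expectation $O(\sqrt{v/m})$.

Let $\mathcal C$ be a finite partition of $\mathcal Z$ with at most $K$ cells, and let $C(z)$ be the cell of $z$. Following Xu and Mannor, $\mathcal A$ is *$(K,\epsilon(\mathbf s))$-robust* with respect to $\mathcal C$ if
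$$|l(\mathcal A_{\mathbf s},z)-l(\mathcal A_{\mathbf s},s_i)|\le\epsilon(\mathbf s)\qquad\text{for all } i \text{ and all } z\in C(s_i).$$
It is *pseudo robust* if this holds for $\hat n$ of the indices $i$.

**Definition 1.** Let $K(\mathbf s)$ be the number of cells that contain a training sample. The *robustness bound* is
$$B_n(\mathcal A,\mathcal C,\mu)=\mathbb E\Big[\frac1n\sum_{i=1}^n\sup_{z\in C(s_i)}l(\mathcal A_{\mathbf s},z)\Big]+\sqrt{\frac{\mathbb E K(\mathbf s)}n}.$$

For a pseudo robust algorithm, the bracket is at most $l_{\rm emp}+\frac{\hat n}n\epsilon(\mathbf s)+\frac{n-\hat n}n$, and the last term is at most $\sqrt{K/n}$. So $B_n$ is no larger than the expectation of Xu and Mannor's bound on the risk, in either its robust or its pseudo robust form. It also incorporates the two refinements mentioned above, without their logarithmic and confidence terms. Our lower bounds apply to $B_n$, while our upper bounds establish robustness in its original form.

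The first lemma says that $B_n$ is a valid bound and that very small cells are charged almost in full. Its proof is in Appendix A.1.

**Lemma 1.** *Let $\eta\in[0,1]$, and let $\mathcal L$ be any family of cells, each with $\mu(C)\le\eta/n$. Put $a_C=1$ for $C\in\mathcal L$ and $a_C=\sup_{z\in C}l(\mathcal A_{\mathbf s},z)$ otherwise. Then*
$$B_n(\mathcal A,\mathcal C,\mu)\ge\mathbb E\sum_{C\in\mathcal C}\mu(C)a_C-\frac\eta2 .$$
*In particular, $B_n\ge\mathbb E\,\hat l(\mathcal A_{\mathbf s})$. This holds for any loss with values in $[0,1]$.*

## 2. Robust Learnability

The proof of a robustness bound requires only that the partition be independent of the training set. We must decide how it may depend on $\mu$. Two examples show what happens at the extremes.

**Example 1 (No dependence).** *Suppose a single partition with $K$ cells satisfies $B_n(\mathcal A,\mathcal C,\mu)<1/2$ whenever $\mathrm{opt}(\mu)=0$. Then $|\mathcal H|\le2^{K^2}$.*

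**Proof.** Suppose $C(x,y)=C(x',y)$ for both labels $y$, while $h(x)=0$ and $h(x')=1$ for some $h\in\mathcal H$. Let $\mu$ be uniform on $(x,0)$ and $(x',1)$. The losses at $(x,0)$ and $(x,1)$ sum to one, so Lemma 1 with $\mathcal L=\emptyset$ and $\eta=0$ gives $B_n\ge1/2$. Hence every $h$ is a function of the pair $(C(x,0),C(x,1))$. ∎

**Example 2 (Full dependence).** *If the partition may depend on all of $\mu$, then $B_n\le\mathrm{opt}(\mu)+\alpha$ is attainable with $O(1/\alpha)$ cells and $n=O(dD/\alpha^4)$.*

The proof is in Appendix A.2. The first convention excludes every infinite class. Under the second, the cells may encode the solution to the learning problem. We take the intermediate convention, in which the notion of similarity adapts to the inputs but not to their labels.

**Definition 2.** Let $n_{\rm rob}(\mathcal H,\alpha)$ be the least $n$ for which there exist an algorithm $\mathcal A$ and finite partitions $\mathcal C_\nu$, one for each input distribution, such that
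$$B_n(\mathcal A,\mathcal C_\nu,\mu)\le\mathrm{opt}(\mu)+\alpha\qquad\text{for every }\mu .$$
The class is *robustly learnable* if $n_{\rm rob}(\mathcal H,\alpha)<\infty$ for every $\alpha>0$. It is *learnable* if the same holds with $\mathbb E\,\hat l(\mathcal A_{\mathbf s})$ in place of $B_n$.

The algorithm receives only $\mathbf s$. In particular, it cannot round its output to the cells of $\mathcal C_\nu$.

## 3. Robust Learning of VC Classes

**Theorem 1.** *Let $D<\infty$ and $\alpha\in(0,1)$. Put $\beta=\alpha/6$ and $K=2(40D/\beta^3)^{2D}$. There is an absolute constant $c$ such that for every $n\ge(2D/\alpha)^{cD}$, some deterministic algorithm $\mathcal A$ has the following property. For each $\nu$, it is $(K,\epsilon(\mathbf s))$-robust with respect to a partition $\mathcal C_\nu$, and for every $\mu$ with marginal $\nu$,*
$$\mathbb E\,l_{\rm emp}(\mathcal A_{\mathbf s})\le\mathrm{opt}(\mu)+2\beta,\qquad\mathbb E\,\epsilon(\mathbf s)\le3\beta,\qquad\sqrt{K/n}\le\beta .$$
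*Consequently $B_n(\mathcal A,\mathcal C_\nu,\mu)\le\mathrm{opt}(\mu)+\alpha$.*

The algorithm averages majority-vote classifiers, each built on a partition learned from inputs alone. These partitions depend on the sample, so none of them can serve as $\mathcal C_\nu$. However, their common *law* depends only on $\nu$. This law defines a pseudometric with small covering numbers, in which the average is almost Lipschitz.

### 3.1 The algorithm

Put $r=\lceil4D/\beta^2\rceil$, so that $D\le r\le5D/\beta^2$.

**Lemma 2.** *For every distribution $Q$ on $\mathcal X$ there are $h_1,\dots,h_r\in\mathcal H$ such that each $h\in\mathcal H$ agrees with some Boolean function of $h_1,\dots,h_r$ outside a set of $Q$-measure at most $\beta$.*

**Proof.** Regard hypotheses as random variables under $Q$. As long as some $h$ has conditional entropy $H(h\mid h_1,\dots,h_j)>\beta$, append the first such $h$ to the list. If this happened $r$ times, the chain rule, (F2) and the inequality $1+\ln u\le2\sqrt u$ would give
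$$\beta r<H(h_1,\dots,h_r)\le D\ln(er/D)\le2\sqrt{Dr}\le\beta r .$$
So the procedure stops earlier, and we pad the list to length $r$ with a fixed hypothesis. Every $h$ now has conditional entropy at most $\beta$. Since $\min(p,1-p)$ is at most the binary entropy of $p$, predicting the likelier value of $h$ on each atom errs with probability at most $\beta$. ∎

Choose the least positive integers $m$ and $T$ such that
$$2\big[dr\ln(m+1)+(14/\beta^2)^D\big]\le\beta^2m,\qquad4D\ln(14T/\beta^2)\le\beta^2T.\tag{1}$$
By (F1), $\max(mT,K/\beta^2)\le(2D/\alpha)^{cD}$ for a suitable absolute constant $c$. This gives the third inequality of the theorem and lets us take $T$ disjoint blocks of $m$ samples. The algorithm has three steps.

1. Apply Lemma 2 to the empirical distribution of the inputs in block $t$. Let $\mathcal P_t$ be the partition of $\mathcal X$ into the atoms of the selected hypotheses.
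2. Let $g_t$ label each atom of $\mathcal P_t$ by the majority label of block $t$ in that atom, using $0$ for ties and unoccupied atoms.
3. Output $\mathcal A_{\mathbf s}=\frac1T\sum_tg_t$.

### 3.2 Training error

Among Boolean functions of the $r$ selected hypotheses, $g_t$ has the least error on block $t$. By Lemma 2, this error exceeds that of any $h\in\mathcal H$ on the block by at most $\beta$. Its expectation is therefore at most $\mathrm{opt}(\mu)+\beta$.

By (F2), the class of all Boolean functions of $r$ members of $\mathcal H$ has at most
$$(m+1)^{dr}\,2^{(14/\beta^2)^D}$$
restrictions to $m$ points. Hence (F3) and (1) give $\mathbb E\,\hat l(g_t)\le\mathrm{opt}(\mu)+2\beta$. This is also the expected loss of $g_t$ on each sample outside block $t$. Since the labels are binary, $l(\mathcal A_{\mathbf s},z)=\frac1T\sum_tl(g_t,z)$. The first inequality of the theorem follows.

### 3.3 Robustness

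The partitions $\mathcal P_t$ are i.i.d., with a law determined by $\nu$. Define
$$\rho(x,x')=\Pr(\mathcal P_1\text{ separates }x,x'),\qquad\hat\rho(x,x')=\frac1T\sum_{t=1}^T\mathbf 1(\mathcal P_t\text{ separates }x,x').$$
Then $\rho$ is a pseudometric that depends only on $\nu$. Since $g_t$ is constant on the atoms of $\mathcal P_t$,
$$|\mathcal A_{\mathbf s}(x)-\mathcal A_{\mathbf s}(x')|\le\hat\rho(x,x')\qquad\text{for all }x,x'.\tag{2}$$

**Lemma 3.** *$\mathcal X$ can be partitioned into at most $K/2$ sets of $\rho$-diameter at most $2\beta$.*

**Proof.** We use the random extraction argument of Dudley (1978). Suppose $N\ge2$ points have pairwise distances greater than $\beta$. Draw $t=\lceil2\ln N/\beta\rceil\le4\ln N/\beta$ independent copies of $\mathcal P_1$. The probability that some pair is separated by none of them is at most $\binom N2e^{-\beta t}<1$. Thus some $tr$ hypotheses put the $N$ points in distinct atoms, and (F2) gives $N\le(etr/D)^D$.

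Write $u=N^{1/(2D)}$. Then $\ln N=2D\ln u\le2Du/e$, so
$$u^2\le e\cdot\frac{8Du}{e\beta}\cdot\frac5{\beta^2}=\frac{40Du}{\beta^3}.$$
Hence $N\le K/2$. Take a maximal set with pairwise distances greater than $\beta$, and assign each point of $\mathcal X$ to the first member within distance $\beta$. ∎

**Lemma 4.** *The variable $\xi=\sup_{x,x'}[\hat\rho(x,x')-\rho(x,x')]$ satisfies $\mathbb E\,\xi\le\beta$.*

**Proof.** Each pair $(x,x')$ defines the binary function $\mathcal P\mapsto\mathbf 1(\mathcal P\text{ separates }x,x')$. Consider any $T$ partitions, each generated by $r$ hypotheses. The values of this function on them are determined by the atoms of $x$ and $x'$ under all $Tr$ hypotheses. By (F2), there are at most $(14T/\beta^2)^{2D}$ possibilities. Now apply (F3) to the sample $\mathcal P_1,\dots,\mathcal P_T$ and use (1). ∎

Let $\mathcal C_\nu$ consist of the sets $Q\times\{y\}$, with $Q$ from Lemma 3 and $y\in\{0,1\}$. By (2), the loss of $\mathcal A_{\mathbf s}$ varies by at most $\epsilon(\mathbf s)=2\beta+\xi$ on every cell. Lemma 4 gives $\mathbb E\,\epsilon(\mathbf s)\le3\beta$, which completes the proof of Theorem 1. ∎

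If a binary output is required, draw one uniform $U\in[0,1]$ and return $x\mapsto\mathbf 1(\mathcal A_{\mathbf s}(x)>U)$. Averaged over $U$, its largest loss is $\sup_Q\mathcal A_{\mathbf s}$ on $Q\times\{0\}$ and $1-\inf_Q\mathcal A_{\mathbf s}$ on $Q\times\{1\}$. So $B_n$ is unchanged.

## 4. The Price of Robustness

The exponential dependence on $D$ is unavoidable for every class.

**Theorem 2.** *Let $h_1,\dots,h_D$ have $2^D$ atoms, and let $\nu$ be uniform on a set containing one point of each atom. Let $\mu_j$ be the law of $(x,h_j(x))$ for $x\sim\nu$. If an algorithm and a partition satisfy $B_n(\mathcal A,\mathcal C,\mu_j)\le\frac12-\gamma$ for all $j$, where $0<\gamma<\frac12$, then*
$$n\ge\frac\gamma2\big(e^{\gamma^2D/4}-1\big).$$

**Proof.** Put $\omega(C)=\nu\{x:(x,0)\in C\}+\nu\{x:(x,1)\in C\}$. These weights sum to two, and $\mu_j(C)\le\omega(C)$ for every $j$. Let $\mathcal L$ consist of the cells with $\omega(C)\le\gamma/n$. At most $2n/\gamma$ cells lie outside $\mathcal L$.

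Let $c(z)=C(z)$ if this cell is outside $\mathcal L$, and let $c(z)=*$ otherwise. For a fresh $x\sim\nu$, define
$$W=(c(x,0),c(x,1)),\qquad p_j=\Pr(h_j(x)=1\mid W).$$
Then $H(W)\le2\ln(1+2n/\gamma)$.

Fix any output of the algorithm, and take $a_C$ as in Lemma 1. The numbers $a_{C(x,0)}$ and $a_{C(x,1)}$ are nonnegative functions of $W$. Their sum is at least one: either one of the two cells is in $\mathcal L$, or they dominate the losses at $(x,0)$ and $(x,1)$. Therefore
$$\sum_C\mu_j(C)a_C\ge\mathbb E\min(p_j,1-p_j)=\tfrac12-\mathbb E|p_j-\tfrac12|.$$
Lemma 1 with $\eta=\gamma$ now gives $\mathbb E|p_j-\frac12|\ge\gamma/2$ for every $j$.

The variables $h_j(x)$ are independent fair bits. By Pinsker's inequality, $I(h_j(x);W)\ge2\,\mathbb E(p_j-\frac12)^2\ge\gamma^2/2$. By independence,
$$\frac{D\gamma^2}2\le\sum_jI(h_j(x);W)\le H(W)\le2\ln(1+2n/\gamma).$$
Rearranging proves the theorem. ∎

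Theorems 1 and 2, with $\gamma=1/4$, together with (F1), give our main conclusion.

**Corollary 1.** *A binary class is robustly learnable if and only if its VC dimension is finite. There is an absolute constant $c$ such that for $0<\alpha\le1/4$,*
$$\tfrac18\big(e^{D/64}-1\big)\le n_{\rm rob}(\mathcal H,\alpha)\le(2D/\alpha)^{cD}.$$

Theorem 2 also applies to algorithms that know $\nu$. Such an algorithm can apply Lemma 2 to $\nu$ itself and vote on the resulting atoms, so $(2/\alpha)^{O(D)}$ samples suffice for it. At fixed accuracy, not knowing $\nu$ therefore costs at most a factor of order $\log D$ in the exponent.

## 5. Examples

In this section $\alpha=1/4$.

**Example 3 (Finite domains).** For all labelings of $d$ points, $D=\lfloor\log_2d\rfloor$. Majority voting with singleton cells gives $n_{\rm rob}=O(d)$. Here robustness costs nothing beyond a constant factor.

**Example 4 (Linear classifiers).** Halfspaces in $\mathbb R^p$ with rational coefficients have $D=p$. They are learnable from $O(p)$ samples, whereas $n_{\rm rob}$ lies between $e^{\Omega(p)}$ and $e^{O(p\log p)}$.

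**Example 5 (Single features and Lasso).** Let $\mathcal X=\{0,1\}^p$ and $h_j(x)=x_j$. Then $d=\lfloor\log_2p\rfloor$ and $D=p$. The class is learnable from $O(\log p)$ samples, but $n_{\rm rob}\ge e^{\Omega(p)}$, a doubly exponential gap. These targets are linear functions of $\ell_1$-norm one, and clipping predictions to $[0,1]$ only decreases the loss. Hence the exponential dependence on dimension in the robustness analysis of Lasso cannot be removed by a better partition of the kind in Definition 2, by counting only occupied cells, or by changing the algorithm.

## 6. Necessity of Robustness Beyond Binary Labels

### 6.1 Regression

Let $\mathcal Y=[0,1]$ and $\mathcal H\subseteq[0,1]^{\mathcal X}$, with the same loss. Points $x_1,\dots,x_k$ are *$\gamma$-shattered* if there are levels $b_i$ with the following property: for every $\sigma\in\{0,1\}^k$, some $h$ has $h(x_i)\ge b_i+\gamma$ where $\sigma_i=1$ and $h(x_i)\le b_i-\gamma$ where $\sigma_i=0$. The fat-shattering dimension at scale $\gamma$ is the largest such $k$.

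Suppose this dimension is finite at every scale. We use two published consequences.

- For every radius, the $L^1(Q)$ covering numbers of the class are bounded uniformly over distributions $Q$ (Mendelson and Vershynin, 2003).
- The dual class, consisting of the maps $h\mapsto h(x)$, also has finite fat-shattering dimension at every scale (Kleer and Simon, 2023).

Uniformly bounded covering numbers pass to absolute differences of functions. By symmetrization, they imply that expected uniform deviations tend to zero at a distribution-free rate.

**Theorem 3.** *A class $\mathcal H\subseteq[0,1]^{\mathcal X}$ is robustly learnable if and only if it is learnable.*

**Proof.** Robust learnability implies learnability by Lemma 1.

Suppose $\mathcal H$ is learnable and $x_1,\dots,x_k$ are $\gamma$-shattered. Let $\mu_\sigma$ be uniform on the pairs $(x_i,\sigma_i)$. On average over $\sigma$, we have $\mathrm{opt}(\mu_\sigma)\le\frac12-\gamma$, while every algorithm has risk at least $\frac12(1-n/k)$. If $n$ samples suffice for accuracy $\gamma/2$, then $k\le n/\gamma$. So all fat-shattering dimensions are finite.

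Fix $\beta>0$. Let $R$ bound the size of a smallest $\beta$-cover of $\mathcal H$ in $L^1(Q)$, with centers in $\mathcal H$, for all $Q$. Take $T$ blocks of $m$ samples. From the inputs of block $t$, choose by a fixed rule an empirical $\beta$-cover $h_{t,1},\dots,h_{t,R}$. Let $g_t$ be a member with least error on that block, and output $\frac1T\sum_tg_t$.

The expected error of $g_t$ on its own block is at most $\mathrm{opt}(\mu)+\beta$. By uniform convergence, $\mathbb E\,\hat l(g_t)\le\mathrm{opt}(\mu)+2\beta$ for some $m$ independent of $\mu$. Convexity of the loss gives $\mathbb E\,l_{\rm emp}(\mathcal A_{\mathbf s})\le\mathrm{opt}(\mu)+2\beta$.

Inequality (2) now holds with
$$\hat\rho(x,x')=\frac1T\sum_{t=1}^T\sum_{i=1}^R|h_{t,i}(x)-h_{t,i}(x')|.$$
Put $\rho=\mathbb E\hat\rho$, and let $\pi$ be the law of $h_{1,i}$ for a uniformly random $i$. Then $\pi$ depends only on $\nu$, and $\rho/R$ is the $L^1(\pi)$ distance on the dual class. So $\mathcal X$ splits into sets of $\rho$-diameter at most $\beta$, whose number is bounded independently of $\nu$.

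For each $i$, the hypotheses $h_{1,i},\dots,h_{T,i}$ are i.i.d. Uniform convergence for the functions $h\mapsto|h(x)-h(x')|$ therefore gives $\mathbb E\sup(\hat\rho-\rho)\le\beta$ for some $T$ independent of $\nu$. Take products of the sets above with label intervals of length at most $\beta$. The algorithm is robust for this partition, with $\mathbb E\,\epsilon(\mathbf s)\le3\beta$. Hence $B_n\le\mathrm{opt}(\mu)+6\beta$ for some $n$ independent of $\mu$. ∎

### 6.2 Multiclass classification

Now let $\mathcal Y$ be countable. A predictor assigns a distribution over labels to each input, and its loss is the probability of a wrong label. In this setting robustness can fail even under the generous convention of Example 2.

**Theorem 4.** *There is a countable class $\mathcal H$ on a countable domain with the following two properties, where $\mu$ ranges over distributions labeled by a member of $\mathcal H$.*

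1. *Some algorithm satisfies $\mathbb E\,\hat l(\mathcal A_{\mathbf s})\le1/(n+1)$ for every $n$ and $\mu$.*
2. *For every $n$ and every algorithm, $\ \sup_\mu\inf_{\mathcal C}B_n(\mathcal A,\mathcal C,\mu)\ge1/2$.*

In the construction, each example reveals the labels of half of the others. The points left undetermined by a sample have small total mass, but they are spread evenly over the cells of any fixed partition. We use Paley tournaments, which have no small dominating sets (Graham and Spencer, 1971). We also use labels that name the hypothesis, a device from Daniely et al. (2015) and Pabbaraju (2024).

**Proof.** For a prime $q\equiv3\pmod4$ and $i,j\in\mathbb F_q$, write $j\to i$ if $i-j$ is a nonzero square. For $i\ne j$, exactly one of $j\to i$ and $i\to j$ holds. Each vertex has $(q-1)/2$ out-neighbors, and any two vertices have $(q-3)/4$ common out-neighbors. For $\theta\in\{0,1\}^{\mathbb F_q}$, put
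$$x_j(\theta)=\big(q,\ j,\ (\theta_i)_{i:\,j\to i}\big).$$
Let $\mathcal X$ consist of all such triples, over all such primes. Define $h_\theta(x_j(\theta))=\theta_j$. On all other inputs, let $h_\theta$ take a special label that names $\theta$.

*Proof of 1.* If a training label names $\theta$, output $h_\theta$. Otherwise, a training example with index $i$ reveals $\theta_i$ and every $\theta_j$ with $i\to j$. At an input with index $j$, predict $\theta_j$ if it has been revealed, and $0$ if not.

Take $n+1$ examples and predict each from the others. If some example carries the special label, then every other example is predicted correctly. If none does, a mistake at an example with index $j$ requires $j\to i$ for the index $i$ of every other example. This can hold for at most one example. So there is at most one mistake in either case, and exchangeability gives the claim.

*Proof of 2.* Fix $q$, and let $\mu_\theta$ be uniform on the points $z_j(\theta)=(x_j(\theta),\theta_j)$. The training indices $i_1,\dots,i_n$ are independent and uniform. Put
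$$\kappa=\Big(\frac{q-1}{2q}\Big)^n\ge3^{-n},\qquad w_j=\kappa^{-1}\,\mathbf 1(j\to i_t\text{ for all }t).$$
Then $\mathbb Ew_j=1$ and $\operatorname{Var}w_j\le3^n$. For $j\ne k$,
$$\mathbb E\,w_jw_k=\Big(\frac{q(q-3)}{(q-1)^2}\Big)^n\le1 .$$
The covariances are thus nonpositive, so every fixed $J\subseteq\mathbb F_q$ satisfies
$$\mathbb E\Big|\frac1q\sum_{j\in J}(w_j-1)\Big|\le\frac{\sqrt{3^n|J|}}q.\tag{3}$$

Fix $\theta$, a partition $\mathcal C$, and $\eta\in(0,1)$. Let $\mathcal L$ consist of all cells with $\mu_\theta(C)\le\eta/n$. Group the indices $j$ by the cell of $z_j(\theta)$, merging the cells of $\mathcal L$ into one group. There are at most $1+n/\eta$ groups $J$. On each group, the number $a_C$ of Lemma 1 has a common value $a_J\in[0,1]$, which dominates the loss at every $z_j(\theta)$ with $j\in J$. Hence
$$\sum_C\mu_\theta(C)a_C=\sum_J\frac{|J|}qa_J\ \ge\ \frac1q\sum_jw_j\,l(\mathcal A_{\mathbf s},z_j(\theta))-\sum_J\Big|\frac1q\sum_{j\in J}(w_j-1)\Big|.$$
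Lemma 1, (3) and the Cauchy–Schwarz inequality give
$$B_n(\mathcal A,\mathcal C,\mu_\theta)\ge\mathbb E\Big[\frac1q\sum_jw_j\,l(\mathcal A_{\mathbf s},z_j(\theta))\Big]-\sqrt{\frac{3^n(1+n/\eta)}q}-\frac\eta2.\tag{4}$$
The right side does not involve $\mathcal C$, so it also bounds the infimum over partitions.

Now average over a uniform $\theta$. Fix the training indices and a $j$ with $w_j>0$. Flipping $\theta_j$ changes neither the training set nor $x_j(\theta)$, but it flips the label of $x_j(\theta)$. So the loss at $z_j(\theta)$ averages to at least $1/2$. Since $\mathbb Ew_j=1$, the expectation in (4) is at least $1/2$ for some $\theta$. Letting $q\to\infty$ and then $\eta\to0$ completes the proof. ∎

The distributions $\mu_\theta$ use only the labels $0$ and $1$. Leaving $h_\theta$ undefined in place of its special label gives the same separation for partial binary concept classes (Alon et al., 2021).

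## 7. Discussion

Robustness with a partition is a complete method for binary classification and bounded regression, and an incomplete one for multiclass classification. In binary classification its price is governed by the dual VC dimension. Three questions remain open.

- *The logarithm.* At fixed accuracy, Corollary 1 determines $\ln n_{\rm rob}$ only up to a factor of order $\log D$. We do not know whether a learner that is ignorant of $\nu$ must pay this factor for some classes.
- *Proper learning.* Our learners output predictors outside $\mathcal H$. Does every VC class have a robust learner whose output lies in $\mathcal H$?
- *Partitions that depend on the labels.* Example 2 uses $O(dD)$ samples at fixed accuracy, which can be exponential in $d$. Is a polynomial in $d$ always enough?

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let $p_C=\mu(C)$, let $\hat p_C$ be the fraction of training samples in $C$, and put
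$$q_C=1-(1-p_C)^n,\qquad b_C=\sqrt{p_Cq_C/n}.$$
Since $\sum_Cq_C=\mathbb EK(\mathbf s)$, the Cauchy–Schwarz inequality gives $\sum_Cb_C\le\sqrt{\mathbb EK(\mathbf s)/n}$. Thus
$$B_n\ge\sum_{C\notin\mathcal L}\big(\mathbb E[\hat p_Ca_C]+b_C\big)+\sum_{C\in\mathcal L}b_C .$$

We claim that $\mathbb E[p_C-\hat p_C]^+\le b_C$.

- If $np_C\le1$, the left side equals $p_C(1-q_C)$. The claim follows from $q_C\ge np_C(1-p_C)^{n-1}\ge np_C(1-q_C)^2$.
- If $np_C>1$, the left side equals $\frac12\mathbb E|p_C-\hat p_C|\le\frac12\sqrt{p_C/n}$. The claim follows from $q_C\ge1-e^{-1}>\frac14$.

Since $a_C\in[0,1]$, the claim shows that each term of the first sum is at least $p_C\,\mathbb Ea_C$. For $C\in\mathcal L$ we have $q_C\ge np_C-\binom n2p_C^2\ge np_C(1-\eta/2)$, so $b_C\ge p_C(1-\eta/2)$. Summing proves the inequality. The second assertion follows by taking $\mathcal L=\emptyset$ and $\eta=0$. ∎

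### A.2 Proof of Example 2

Let $\beta=\alpha/5$. On each of $T$ blocks of size $m$, choose an empirical risk minimizer $g_t\in\mathcal H$ by a fixed rule, and output $F=\frac1T\sum_tg_t$. By (F3), some $m=O(d/\beta^2)$ gives $\mathbb E\,l_{\rm emp}(F)\le\mathrm{opt}(\mu)+\beta$, as in Section 3.2.

Put $\bar F(x)=\mathbb Eg_1(x)$. Applying (F3) to the dual class and the i.i.d. sample $g_1,\dots,g_T$ gives $\mathbb E\|F-\bar F\|_\infty\le\beta$ for some $T=O(D/\beta^2)$. Partition $\mathcal Z$ into at most $\lceil1/\beta\rceil$ cells on which $l(\bar F,\cdot)$ varies by at most $\beta$. On each cell, $l(F,\cdot)$ varies by at most $\beta+2\|F-\bar F\|_\infty$. For $n\ge\max(mT,\lceil1/\beta\rceil/\beta^2)$ we obtain $B_n\le\mathrm{opt}(\mu)+5\beta$. ∎
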